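# Polynomial feedback for bilinear Koopman surrogates: When is the denominator necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares designs for bilinear Koopman surrogates use rational controllers, on the grounds that polynomial feedback cannot globally stabilize an unstable discrete-time bilinear system. We ask when this is true. For almost every exactly known bilinear system with $n$ states and $m$ inputs, we show that polynomial feedback achieves global finite-time stabilization if and only if $m\ge n+1$. The lower bound covers all polynomial controllers that leave the origin at rest, whatever their degree, memory, or time dependence. The same threshold holds for control-affine polynomial systems of every fixed degree. Further, static polynomial feedback achieves global exponential stability for almost every exactly known bilinear system if and only if $m\ge 2n$. For asymptotic stability, we prove a necessary condition valid in every dimension: a real polynomial map with algebraic coefficients and bounded real trajectories has subexponential degree growth under iteration.

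**Keywords:** Bilinear systems, Koopman operator, polynomial feedback, deadbeat control, algebraic entropy

## I. Introduction

Koopman-based methods replace an unknown nonlinear plant by a bilinear surrogate learned from data, together with a bound on the residual [2]. Strässer, Berberich, and Allgöwer [1] design globally stabilizing controllers for such surrogates by sum-of-squares (SOS) optimization. Their controller is rational, and its denominator has to be fixed in advance to keep the design convex.

The denominator is motivated in [1, Sec. III] by the statement that polynomial feedback cannot globally stabilize an unstable discrete-time bilinear system. This statement is attributed to Vatani, Hovd, and Olaru [3] and is repeated in [5]. The journal article [4] derives degree conditions of this kind for stability with a quadratic Lyapunov function. However, a polynomial closed loop may amplify the state in one step and cancel the amplification later. A one-step growth estimate cannot exclude this.

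In this paper, we ask when division is really needed to stabilize a bilinear system with $n$ states and $m$ inputs. For exactly known systems, we obtain the following answers.

1. *Finite-time stabilization.* For almost every system, polynomial feedback suffices if and only if $m\ge n+1$. If $m>n$, a static feedback reaches the origin within $\lceil n/(m-n)\rceil$ steps. If $m\le n$, no polynomial controller that leaves the origin at rest succeeds, even with memory and time dependence.
2. *Global exponential stabilization.* Static polynomial feedback suffices for almost every system if and only if $m\ge 2n$. With fewer inputs, it generically achieves no more than a constant input.
3. *Global asymptotic stabilization.* If a globally stable polynomial closed loop has algebraic coefficients, then the degrees of its iterates grow subexponentially. Hence, it has a rational inverse or its Jacobian is singular everywhere. For one input and an invertible bilinear coefficient, every nonzero static polynomial feedback vanishing at the origin produces an unbounded trajectory.

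Thus, the statement used in [1], [5] is generically true for $m=1$ and generically false for $m>n$. For $2\le m\le n$, we prove it generically for finite-time and exponential stabilization. For merely asymptotic stabilization in this range, we obtain necessary conditions but no complete answer.

Earlier work on deadbeat control of polynomial systems [7] asks whether steering inputs exist, whereas we ask whether they can be computed without division. The obstructions in [6] concern quadratic Lyapunov functions in continuous time, and ours involve no Lyapunov function. Our finite-time lower bound rests on the deformation method of Clemens [8] for curves on generic varieties, in the logarithmic form developed in [9], [10]. Exponential degree growth is measured by the algebraic entropy of [11]. It is linked to escaping complex orbits for planar maps in [12], [13], and to heights in [14]. To our knowledge, the two thresholds and the escape of *real* orbits in arbitrary dimension are new.

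Section II introduces the systems and controllers. Section III treats finite-time stabilization, and Section IV treats exponential and asymptotic stabilization. Two examples follow in Section V, and Section VI concludes.

*Notation:* A property is *generic* if it holds outside a proper algebraic subset of the parameter space. "Almost every" refers to Lebesgue measure. The real points of a proper complex algebraic subset form a null set. We write $f^k$ for the $k$-th iterate of $f$, $\otimes$ for the Kronecker product, and $\mathbb P^n$ for complex projective space. A matrix is Schur if its spectral radius is below one. For a divisor $D$ on $\mathbb P^1$, the sections of the line bundle $\mathcal O(D)$ are the meromorphic functions with poles bounded by $D$.

## II. Problem setting

We consider the bilinear system

$$
x_+=Ax+B_0u+\tilde B(u\otimes x),\qquad \tilde B=[B_1\ \cdots\ B_m], \tag{1}
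$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. For a Koopman surrogate, $n$ is the number of observables. As in the SOS condition of [1], the state ranges over the whole lifted space.

In [1], the dynamics contain a residual with $\|r\|\le c_x\|x\|+c_u\|u\|$. We set $r=0$. Our impossibility results therefore hold for every residual bound, whereas our constructions need the exact model.

The finite-time results hold for a larger class. For $p\ge1$, let $\Theta_p$ be the vector space of systems

$$
x_+=F(x,u)=g(x)+B(x)u, \tag{2}
$$

where $g$ and $B$ are polynomial of degree at most $p$ and $g(0)=0$. We write $A=Dg(0)$ and $B_0=B(0)$. The class $\Theta_1$ is exactly (1), with $B(x)=B_0+[B_1x\ \cdots\ B_mx]$.

A *polynomial controller* is a sequence of polynomial laws

$$
u_k=\mu_k(x_0,\dots,x_k),\qquad \mu_k(0)=0 .
$$

If $B_0$ is injective, the condition $\mu_k(0)=0$ only says that the system stays at the origin when started there. The controller is *static* if $u_k=\mu(x_k)$, and then $f(x)=F(x,\mu(x))$ is the closed loop. Global exponential stability means $\|f^k(x)\|\le C\rho^k\|x\|$ for all $x$ and $k$, with constants $C>0$ and $\rho\in(0,1)$.

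## III. Finite-time stabilization by polynomial feedback

### A. Controller design for more inputs than states

For $m<2n$, the matrix $B(x)$ typically loses rank at some complex states and has no polynomial right inverse. We therefore invert only a few rows at first, and further rows on successively smaller subspaces.

**Theorem 1.** *Let $p\ge1$, $m>n$, and $T=\lceil n/(m-n)\rceil$. For generic $F\in\Theta_p$, there is a static polynomial controller with $f^T\equiv0$. In particular, the origin is globally asymptotically stable.*

*Proof.* For $j=0,\dots,T$, put $n_j=\min\{j(m-n),n\}$. Let $L_j\subseteq\mathbb C^n$ be the subspace on which the first $n_j$ coordinates vanish, and let $B^{(j)}$ consist of the first $n_j$ rows of $B$.

The rank-deficient $n_j\times m$ matrices have codimension $m-n_j+1>\dim L_{j-1}$. For fixed $x$, the matrix $B^{(j)}(x)$ is a surjective linear function of $F$. Counting dimensions shows that, generically,

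$$
\operatorname{rank}B^{(j)}(x)=n_j\qquad\text{for all }x\in L_{j-1},\quad j=1,\dots,T .
$$

By Hilbert's Nullstellensatz, some combination $h_j$ of the maximal minors of $B^{(j)}$, with real polynomial weights, equals one on $L_{j-1}$. The same combination of the corresponding adjugate matrices, padded with zero rows, is a polynomial matrix $R_j$ with

$$
B^{(j)}(x)R_j(x)=h_j(x)I_{n_j}.
$$

Call the coordinates $n_{j-1}+1,\dots,n_j$ the $j$-th block, and start from $\mu^{(0)}=0$. Given $\mu^{(j-1)}$, let $\eta_j(x)\in\mathbb R^{n_j}$ consist of $n_{j-1}$ zeros followed by the $j$-th block of $F(x,\mu^{(j-1)}(x))$. Define

$$
\mu^{(j)}=\mu^{(j-1)}-R_j\eta_j . \tag{3}
$$

This update preserves the first $j-1$ blocks of the closed loop. It multiplies the $j$-th block by $1-h_j$, which vanishes on $L_{j-1}$. By induction, $\eta_j(0)=0$ and $\mu^{(j)}(0)=0$.

For $\mu=\mu^{(T)}$, the $i$-th block of $f$ thus vanishes on $L_{i-1}$ for every $i$. Since the subspaces are nested, $f(L_{j-1})\subseteq L_j$, and hence $f^T\equiv0$. Stability follows from the continuity of $f,\dots,f^{T-1}$. ∎

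### B. Necessity of a denominator

Just before reaching the origin, the pair $(x_k,u_k)$ lies in the variety $\{F=0\}$. If the initial state moves along a line, this pair traces out a rational curve. We show that such a curve must have many poles.

Let $\gamma(t)=(x(t),u(t))$ be rational with distinct poles $t_1,\dots,t_s\in\mathbb P^1$. Let $a_i,b_i\ge0$ be the pole orders of the vectors $x$ and $u$ at $t_i$. We call the list of pairs $(a_i,b_i)$ the *type* of $\gamma$, and put $a=\sum a_i$ and $b=\sum b_i$.

**Lemma 2.** *For almost every $F\in\Theta_p$, each nonconstant rational curve $\gamma$ with $\gamma(0)=0$ and $F(\gamma(t))\equiv0$ satisfies*

$$
s\ \ge\ 2+n(p-1)\,a+(n-m)\,b. \tag{4}
$$

*Proof.* We allow complex coefficients throughout.

*Step 1: Regularity at infinity.* Homogenize $F$ as

$$
\hat F(\sigma,x;\tau,u)=\sigma^p\tau\,F(x/\sigma,u/\tau).
$$

Call $F$ regular if $A$ is invertible and $\hat J=[\partial_x\hat F\ \ \partial_u\hat F]$ has rank $n$ at every zero of $\hat F$ with $(\sigma,x)\ne0$ and $(\tau,u)\ne0$.

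By homogeneity, it suffices to check the four cases $\sigma,\tau\in\{0,1\}$. The point $(1,0;1,0)$ is covered by the invertibility of $A$. At every other point, the value of $\hat F$ is a surjective linear function of $F$. The algebraic version of Sard's theorem, applied in each of the four cases, shows that a generic $F$ is regular.

*Step 2: A family of curves.* There are countably many types. It therefore suffices to prove (4) for each type that occurs for a Zariski dense set of systems.

After a Möbius transformation fixing $t=0$, all poles are finite and nonzero. Curves of the given type are then parametrized by their poles and partial fraction coefficients. The pairs $(F,\gamma)$ with $F(\gamma)\equiv0$ form a variety whose projection to the space of systems is dominant. This projection is a submersion at some smooth point. Hence, on a nonempty open set of systems, there is a holomorphic selection $F\mapsto\gamma_F$ of curves of the given type. Fix a regular $F$ in this set, and write $\gamma=\gamma_F$.

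Since $A$ is invertible, the zeros of $F$ near the origin have the form $z(c)=(\chi(c),c)$ for small $c\in\mathbb C^m$. The translated system $F_c(\cdot)=F(z(c)+\cdot)$ is again of the form (2). Consequently,

$$
\Gamma(c,t)=z(c)+\gamma_{F_c}(t)
$$

satisfies $F(\Gamma(c,t))\equiv0$ and $\Gamma(c,0)=z(c)$. With $J(t)=DF(\gamma(t))$ and $Z_j(t)=\partial_{c_j}\Gamma(0,t)$, differentiation gives

$$
J\gamma'=0,\qquad JZ_j=0,\quad j=1,\dots,m .
$$

The vectors $Z_j(0)=\partial_{c_j}z(0)$ are linearly independent.

*Step 3: The kernel of $J$.* Put $D_x=\sum a_i[t_i]$ and $D_u=\sum b_i[t_i]$. We regard $J$ as a map of vector bundles on $\mathbb P^1$,

$$
J:\ \mathcal O(D_x)^{\oplus n}\oplus\mathcal O(D_u)^{\oplus m}\longrightarrow\mathcal O(pD_x+D_u)^{\oplus n}.
$$

In the local coordinate $\zeta=t-t_i$, its matrix is

$$
\zeta^{pa_i+b_i}J\operatorname{diag}(\zeta^{-a_i}I_n,\zeta^{-b_i}I_m)
=\hat J\big(\zeta^{a_i}(1,x);\zeta^{b_i}(1,u)\big).
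$$

Both arguments on the right are holomorphic and nonzero at $\zeta=0$, and they form a zero of $\hat F$. By regularity, the bundle map is holomorphic and surjective at $t_i$. The same holds at all other points. Its kernel $\mathcal E$ is therefore a vector bundle of rank $m$ with

$$
\deg\mathcal E=na+mb-n(pa+b). \tag{5}
$$

*Step 4: Comparison of degrees.* The derivative $\gamma'$ is a nonzero meromorphic section of $\mathcal E$. As such, it has at most simple poles at $t_1,\dots,t_s$, no other poles, and a zero of order at least two at $t=\infty$. It thus spans a line subbundle $\mathcal L\subseteq\mathcal E$ with $\deg\mathcal L\ge2-s$.

Each $Z_j$ is a holomorphic section of $\mathcal E$ away from the points $t_i$. The poles $t_i(c)$ of $\Gamma(c,\cdot)$ may move with $c$, but their orders do not change. Differentiating $\Gamma(c,t_i(c)+\zeta)$ with respect to $c_j$ shows that

$$
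Z_j+\partial_{c_j}t_i(0)\,\gamma'
$$

is a holomorphic section of $\mathcal E$ near $t_i$. Hence, the $Z_j$ induce global holomorphic sections of $\mathcal E/\mathcal L$.

These sections span the fiber at $t=0$. The exterior product of a suitable $m-1$ of them is a nonzero holomorphic section of $\det(\mathcal E/\mathcal L)$, so $\deg(\mathcal E/\mathcal L)\ge0$. For $m=1$, this inequality is trivial. We conclude that $\deg\mathcal E\ge2-s$, which is (4) by (5). ∎

**Theorem 3.** *Let $p\ge1$ and $m\le n$. For almost every $F\in\Theta_p$, the following holds. Suppose that the inputs depend on the initial state as*

$$
u_k=\frac{N_k(x_0)}{q(x_0)^{l_k}},
$$

*with integers $l_k\ge0$ and polynomials $N_k$, $q$ such that $N_k(0)=0$, $q(0)\ne0$, and $\deg q\le np-m$. Then, on each line through the origin, only countably many initial states ever reach the origin. In particular, this holds for every polynomial controller.*

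*Proof.* Take $F$ as in Lemma 2 with $A$ invertible, and let $x_0=tv$ with $v\ne0$. All $x_k$ and $u_k$ are rational in $t$ and vanish at $t=0$. Their poles lie among the zeros of $q(tv)$ and $t=\infty$.

If uncountably many of these states reach the origin, then some $x_T(t)$ has infinitely many zeros and vanishes identically. Let $k<T$ be the last index with $x_k(t)\not\equiv0$. Then $\gamma=(x_k,u_k)$ satisfies the hypotheses of Lemma 2, with $a\ge1$ and $s\le\deg q+1$.

Moreover, $b\ge1$. Otherwise $u_k\equiv0$ and $g(x_k(t))\equiv0$, which forces $x_k\equiv0$ because $A$ is invertible. Now (4) gives $\deg q\ge np-m+1$, a contradiction. A polynomial controller corresponds to $q=1$. ∎

**Corollary 4.** *For almost every system in $\Theta_p$, and in particular for almost every bilinear system, some polynomial controller steers all initial states to the origin in finite time if and only if $m\ge n+1$.*

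The obstruction is not a lack of controllability. If $(A,B_0)$ is controllable, the implicit function theorem gives analytic inputs $u_k(x_0)$, vanishing at the origin, that steer all nearby states to zero in $n$ steps. Theorem 3 says that they cannot be chosen polynomial, however long the horizon is. A generic linear system needs one input for polynomial deadbeat control, whereas almost every bilinear system needs $n+1$, however small $\tilde B$ is.

## IV. Exponential and asymptotic stabilization

### A. Global exponential stability

We return to the bilinear system (1) and consider the stability notion of [1].

**Theorem 5.** *For a generic bilinear system, the following statements hold.*

*(a) If $m\ge2n$, some static polynomial controller is globally exponentially stabilizing.*

*(b) If $m<2n$, such a controller exists if and only if*

$$
A+\textstyle\sum_i\bar u_iB_i\ \text{ is Schur for some }\bar u\in\ker B_0 . \tag{6}
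$$

*Moreover, for each $m<2n$, condition (6) fails on a nonempty open set of systems.*

*Proof.* Part (a) is Theorem 1 with $T=1$.

For (b), exponential stability gives $\|f(x)\|\le C\|x\|$, so the polynomial map $f$ is linear. Thus $B(x)\mu(x)=Ex$ for a matrix $E$ such that $A+E$ is Schur. Consider the bilinear forms

$$
\beta_i(w;\sigma,x)=w^\top(\sigma B_{0,i}+B_ix),\qquad i=1,\dots,m,
$$

where $B_{0,i}$ is the $i$-th column of $B_0$. They define $m$ general hyperplane sections of the Segre variety $\mathbb P^{n-1}\times\mathbb P^n$, which has dimension $2n-1\ge m$. Let $Z$ be the intersection of these sections. Generically, no component of $Z$ lies in $\{\sigma=0\}$, since $Z\cap\{\sigma=0\}$ has smaller dimension.

At points of $Z$ with $\sigma=1$, we have $w^\top B(x)=0$ and hence $w^\top Ex=0$. Therefore, the form $w^\top Ex$ vanishes on all of $Z$.

We use the following classical fact [15, Prop. 18.10]. If an irreducible projective variety of positive dimension spans its ambient space, then a general hyperplane section spans the hyperplane, and this section is irreducible if the variety has dimension at least two. Applied $m$ times, it shows that $Z$ spans the linear space defined by $\beta_1,\dots,\beta_m$. Consequently, $w^\top Ex=\sum_i\bar u_i\beta_i$, and taking real parts makes $\bar u$ real. Comparing coefficients gives $B_0\bar u=0$ and $E=\sum_i\bar u_iB_i$, which is (6).

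Conversely, assume (6). If $m\le n$, then generically $\bar u=0$, and $\mu=0$ works. Otherwise, $W(x)=B(x)B(x)^\top$ is generically invertible at $x=0$. The polynomial

$$
\mu(x)=\bar u-\frac{\det W(x)\,I_m-B(x)^\top\operatorname{adj}(W(x))B(x)}{\det W(0)}\,\bar u
$$

satisfies $\mu(0)=0$ and $B(x)\mu(x)=B(x)\bar u$. It yields the closed-loop matrix in (6).

For the last claim, take $A=2I_n$. If $m\le n$, choose $B_0$ injective. If $n<m<2n$, choose $B_0=[I_n\ 0]$, and let $B_{n+1},\dots,B_m$ be linearly independent diagonal matrices of trace zero. In both cases, the spectral radius of $\tau A+\sum_i\bar u_iB_i$ exceeds $\tau$ for all unit vectors $(\tau,\bar u)$ with $\tau\ge0$ and $\bar u\in\ker B_0$. By compactness, this persists for nearby systems and excludes (6). ∎

For $m\le n$, condition (6) generically says that $A$ is already Schur.

### B. Global asymptotic stability

Asymptotic stability places no restriction on the overshoot, so the closed loop need not be linear. For a polynomial map $f$, put $d_k=\max\{1,\deg f^k\}$. This sequence is submultiplicative, so the *dynamical degree*

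$$
\lambda(f)=\lim_{k\to\infty}d_k^{1/k}
$$

exists and satisfies $d_k\ge\lambda(f)^k$. Its logarithm is the algebraic entropy [11].

Let $\|P\|$ denote the largest modulus of the components of a polynomial map $P$ on the complex unit polydisc. By the maximum principle, they are bounded by $R^{\deg P}\|P\|$ on the polydisc of radius $R\ge1$. Applying this to $f^{k+1}=f^k\circ f$ gives

$$
\|f^k\|\le\max\{1,\|f\|\}^{S_k},\qquad S_k=d_0+\dots+d_{k-1}. \tag{7}
$$

The next lemma converts lower bounds on coefficients into growth at real points.

**Lemma 6.** *Let $P_k$ be real polynomials in $l$ variables with degrees $\delta_k\to\infty$, and let $C>0$. Suppose that $\|P_k\|\le e^{C\delta_k}$. Suppose also that, for some lexicographic order depending on $k$, the leading term $c_kx^{\alpha_k}$ of $P_k$ satisfies $|\alpha_k|\ge\delta_k/l$ and $|c_k|\ge e^{-C\delta_k}$. Then, for all $x$ in a subset of $\mathbb R^l$ of positive measure, $|P_k(x)|\ge e^{\delta_k}$ for infinitely many $k$.*

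*Proof.* Let $x$ be uniformly distributed on $[-R,R]^l$, where $\log R=1+l(C+2)$. For every $z\in\mathbb C$, the mean of $\log|t-z|$ over $[-R,R]$ is at least $\log R-1$. Factoring and integrating one variable at a time, in lexicographic order, yields

$$
\mathbb E\log|P_k(x)|\ge\log|c_k|+|\alpha_k|(\log R-1)\ge2\delta_k .
$$

On the other hand, $\log|P_k(x)|\le(C+\log R)\delta_k$ on the cube. Hence, each event $\{\log|P_k(x)|\ge\delta_k\}$ has probability at least $1/(C+\log R)$. The same bound holds for the event that infinitely many of them occur. ∎

**Theorem 7.** *A polynomial map $f:\mathbb R^n\to\mathbb R^n$ has an unbounded real trajectory in each of the following cases.*

*(a) The coefficients of $f$ are algebraic numbers and $\lambda(f)>1$. In this case, a set of initial states of positive measure satisfies $\|x_k\|\ge\exp(\lambda(f)^k)$ for infinitely many $k$.*

*(b) The map $f$ is the closed loop of (1) under a static polynomial controller $\mu\not\equiv0$, where $m=1$ and $B_1$ is invertible.*

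*(c) The map $f$ is the closed loop of (1) under a static polynomial controller $\mu\not\equiv0$, where $m$ is arbitrary and $\tilde B$ lies outside a null set that depends only on $\mu$.*

*Proof.* (a) Let $K\subset\mathbb R$ be a number field containing the coefficients. Estimate (7) holds at every archimedean place $v$ of $K$. It also holds at every non-archimedean place, by the ultrametric inequality, if $\|\cdot\|_v$ denotes the largest absolute value of a coefficient. Thus, every coefficient $c$ of $f^k$ satisfies $|c|_v\le C_v^{S_k}$, where $C_v=\max\{1,\|f\|_v\}$ equals one for all but finitely many $v$.

The product formula states that $\prod_v|c|_v^{n_v}=1$ for $c\in K\setminus\{0\}$, where $n_v$ are the local degrees. Hence, there is a constant $H$ such that every nonzero coefficient of $f^k$ satisfies

$$
|c|\ge e^{-HS_k}. \tag{8}
$$

Fix $1<\lambda'<\lambda(f)$. Since $S_{k+1}\ge\lambda(f)^k$, we have $S_{k+1}\ge\lambda'S_k$ for infinitely many $k$. For these $k$,

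$$
S_k\le d_k/(\lambda'-1). \tag{9}
$$

Let $P_k$ be a component of $f^k$ of degree $d_k$. Some variable occurs in $P_k$ with exponent at least $d_k/n$, and we place it first in the lexicographic order. By (7)–(9), Lemma 6 applies along this subsequence, which proves (a).

For (b) and (c), let $\ell=\deg\mu\ge1$ and $D=\ell+1$. Let $\bar\mu$ be the homogeneous part of $\mu$ of degree $\ell$, and put $G(x)=\sum_i\bar\mu_i(x)B_ix$. The coefficient of $t^{D^k}$ in $f^k(tv)$ is $G^k(v)$, and $S_k\le D^k$. By (7) and Lemma 6 with $l=1$, it suffices to find a real $v$ in the unit ball and a constant $C$ with

$$
\|G^k(v)\|\ge e^{-CD^k}\qquad\text{for all }k. \tag{10}
$$

(b) Induction gives

$$
G^k(v)=\prod_{j=0}^{k-1}\bar\mu(B_1^jv)^{D^{k-1-j}}\;B_1^kv .
$$

Choose $w$ with $|\bar\mu(w)|=1$. Along any line $v+tB_1^{-j}w$, the function $\bar\mu(B_1^j\,\cdot)$ is a polynomial of degree $\ell$ in $t$ with leading coefficient $\pm1$. Its modulus is therefore at most $\varepsilon$ on a subset of the line of length at most $2\ell\|B_1^{-j}w\|\varepsilon^{1/\ell}$.

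By Fubini's theorem, the points of the unit ball with $|\bar\mu(B_1^jv)|\le\eta^{j+1}$ have measure at most $(C_1\eta^{1/\ell})^{j+1}$, with $C_1$ independent of $j$ and $\eta$. For small $\eta>0$, these sets do not cover the ball. Any remaining $v$ satisfies (10), because $\sum_j(j+1)D^{-j}<\infty$ and $B_1$ is invertible.

(c) Fix $i$ and a real $v$ in the unit ball with $\bar\mu_i(v)\ne0$. Let $\tilde B$ range over a large complex polydisc, on which $\|G(x)\|\le C_2\|x\|^D$. The functions

$$
\varphi_k(\tilde B)=D^{-k}\Big(\log\|G^k(v)\|+\frac{\log C_2}{D-1}\Big)
$$

are plurisubharmonic and decrease with $k$. At the point where $B_i=I_n$ and all other blocks vanish, $G^k(v)=\bar\mu_i(v)^{(D^k-1)/(D-1)}v$, so the limit is finite there.

The limit is thus plurisubharmonic and not identically $-\infty$. Such a function is finite at almost every real point, by Fubini's theorem and the fact that polar subsets of $\mathbb C$ have zero length. At these points, (10) holds. Exhausting the parameter space by polydiscs completes the proof. ∎

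**Corollary 8.** *Let $f$ be a real polynomial map with algebraic coefficients whose real trajectories are all bounded. Then $\lambda(f)=1$, and either $\det Df\equiv0$ or $f$ has a rational inverse.*

*Proof.* The first claim is Theorem 7(a). If $\det Df\not\equiv0$, a generic point of $\mathbb C^n$ has a fixed finite number $N\ge1$ of preimages. Bézout's inequality for $f^k$ gives $N^k\le d_k^n$. Hence $N=1$, and $f$ is birational. ∎

The assumption on the coefficients holds whenever the model and the controller are given by floating-point numbers. Corollary 8 also covers time-invariant dynamic controllers, with $f$ acting on the joint state. It yields a simple test: two distinct complex states with nonsingular Jacobians and the same successor rule out global stability on $\mathbb R^n$.

The conclusion cannot be improved to bounded degrees. The map $(y,z)\mapsto(y/2,\ z/2+yz)$ is globally asymptotically stable and has $d_k=k+1$.

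Theorem 7(c) matters for data-driven design. A fixed nonzero static polynomial controller globally stabilizes only a null set of bilinear systems. Thus, the exact model knowledge used in Theorems 1 and 5 cannot be dispensed with.

## V. Examples

### A. Scalar system: The denominator is necessary

Consider $x_+=-2x+(1+x)u$. The open loop is unstable, so Theorem 7(b) excludes global stabilization by any static polynomial controller. The feedback $u=2x/(1+x)$ is deadbeat wherever it is defined. Its denominator has degree $np-m+1=1$, the smallest value that Theorem 3 allows.

A positive denominator of the kind used in [1] gives global exponential stability. Indeed,

$$
\mu(x)=\frac{2x(5+4x)}{1+4(1+x)^2}\qquad\text{yields}\qquad f(x)=\frac{2x^2}{1+4(1+x)^2}.
$$

Here $0\le f(x)\le3|x|$ for all $x$, and $f(x)\le x/4$ for $x\ge0$.

### B. Planar system: Polynomial feedback suffices

Let $x=(y,z)$, $m=3$, and

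$$
x_+=2x+\begin{bmatrix}1&y&0\\ y&1+z&z\end{bmatrix}u .
$$

With $\eta=2(z-y^2)$, the recursion (3) gives

$$
\mu(x)=\big(y(\eta-2),\,-\eta,\,\eta\big),\qquad f(x)=(0,\ y^2\eta).
$$

Hence $f^2\equiv0$, although both open-loop eigenvalues equal two.

The input matrix loses rank at $x=(\pm1,0)$, with left kernel spanned by $(1,\mp1)$. An identity $B(x)\mu(x)=Ex$ therefore forces the first column of $E$ to vanish. Every linear closed loop keeps the eigenvalue two, so no static polynomial controller is globally exponentially stabilizing.

The SOS condition [1, (8)] is infeasible for this system, whatever the denominator and the degree. Its first and last block rows and columns imply that the pair $(A,B(x))$ is stabilizable for each fixed $x$, and this fails at $x=(1,0)$.

## VI. Conclusion

We studied when the denominator of a stabilizing controller for a discrete-time bilinear system can be removed. Polynomial feedback stabilizes almost every exactly known system in finite time precisely when $m\ge n+1$. Static polynomial feedback stabilizes almost every such system globally exponentially precisely when $m\ge2n$. Moreover, every globally stable polynomial closed loop with algebraic coefficients has zero algebraic entropy. Two questions remain open. The first is whether a polynomial feedback tuned to the exact model can achieve merely asymptotic stability for a positive-measure set of unstable systems with $2\le m\le n$. The second is whether Theorem 7(a) holds for arbitrary real coefficients.
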